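# One Dimension Factor per Order: On the Exact Sample Complexity of Higher-Order NTKs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai and Lee (2020) introduced the $k$-th order neural tangent model, or $k$-th order NTK. Their bounds imply that, under $\ell_{2,2k}$ norm control, it learns a one-directional polynomial of degree $p$ in dimension $d$ from $\widetilde O(d^{p-k+1}+d^{p/2})$ samples. Rotation-invariant kernels need about $d^p$.

We determine how far this bound can be improved. The first term is a barrier for every regularizer that increases with the neuron norms, convex or not. With polynomially fewer than $d^{p-k+1}$ samples, no regularized minimizer beats the best polynomial of degree less than $p$, whatever the target, the regularization strength or the polynomial width. The second term is necessary for the $\ell_{2,2k}$ regularizer in wide models, but weight decay removes it. More generally, we find the exact sample exponent for every $\ell_{2,q}$ regularizer as a function of the width. These results follow from one complexity measure of the sorted neuron norms, which separates generalization from exact memorization up to logarithmic factors.

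## 1 Introduction

A wide network trained close to its initialization behaves like a kernel method (Jacot et al., 2018), and the limits of such methods are known precisely. On the sphere in dimension $d$, a rotation-invariant kernel with polynomially fewer than $d^p$ samples learns nothing of degree $p$ or higher (Ghorbani et al., 2021).

Bai and Lee (2020) proposed to go further along the Taylor series. They used randomization to isolate its $k$-th term,

$$
f^{(k)}(x)=\frac1{\sqrt m}\sum_{r\le m}\frac{\sigma^{(k)}(w_{0,r}^\top x)}{k!}\Big[(w_{+,r}^\top x)^k-(w_{-,r}^\top x)^k\Big].
$$

For inputs uniform on the sphere of radius $\sqrt d$ and $\|W\|_{2,2k}\le B$, they bound the generalization gap of this model by

$$
\widetilde O\Big(B^k\Big[\sqrt{d/n}+d^{k/2}/n\Big]+1/\sqrt n\Big). \tag{1}
$$

They also express $(\beta^\top x)^p$ with $B^k=O(d^{(p-k)/2})$. Hence $\widetilde O(d^{p-k+1}+d^{p/2})$ samples suffice. In this bound each additional order saves a factor $d$, until the saving stops at $d^{p/2}$.

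This is an upper bound for one regularizer, and kernel lower bounds do not say whether it is tight. For $k\ge2$ the solution is not confined to a linear space chosen before the labels are seen. A sparsity-inducing penalty might therefore do much better, as it does in linear regression.

Our contributions are as follows.

- We define a *capacity* in terms of the sorted neuron norms. If the capacity exceeds $n$ by a polylogarithmic factor, the sample can be interpolated exactly by fewer and smaller neurons (Section 3). If it is below $n$ by such a factor, the model generalizes (Section 4).
- We show that no monotone regularizer of the neuron norms gains more than $d^{k-1}$ over the kernel barrier, on any target (Section 5.1). The same holds for the full Taylor polynomial of order $k$ and for every reweighting of its terms (Section 6).
- We compute the sample exponent of every $\ell_{2,q}$ regularizer (Section 5.2). For the regularizer of Bai and Lee it equals $\max\{p-k+1,p/2\}$ at large width. Weight decay attains $p-k+1$, which is optimal. For $p=k+1$ and $k\ge4$, this lowers the sample size from $d^{(k+1)/2}$ to $d^2$.

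All results concern global minimizers of the Taylor models. We make no claim about efficient optimization or about the untruncated network.

### 1.1 Prior work

**Higher-order expansions.** Chen et al. (2020) feed random neural features into the quadratic model. Nichani et al. (2022) combine the linear and quadratic terms through direction-dependent regularizers. Both prove upper bounds for their models. Bai et al. (2020) study training with full Taylor polynomials, and Girardin et al. (2026) analyze the role of width for quadratic activations. We know of no published lower bound on the sample complexity of regularized higher-order NTKs.

**Lower bounds.** Ghorbani et al. (2021) prove polynomial approximation barriers for kernels, random features and the linear NTK. Theorem 4 extends their sample barrier to every order. Celentano et al. (2021) study non-Hilbertian penalties on random features. Ardeshir et al. (2023) show that minimum-norm ReLU networks need nearly $d^2$ samples to learn parity. We follow their strategy, which compares the cost of memorizing the sample with the cost of correlating with the target. We make this comparison at all neuron sizes at once, which frees it from the choice of norm.

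**Memorization.** Memorization with $\widetilde O(n/d)$ neurons in the linear regime is due to Daniely (2020), Bubeck et al. (2020) and Montanari and Zhong (2022). Our first construction adapts the Hermite-weighted perturbations of Bubeck et al. (2020) and combines them with the moment matching of Bai and Lee. Fitting residuals with fresh neurons also appears in Bresler and Nagaraj (2020). Assigning a block of samples to each neuron, as our second construction does, appears in Bubeck et al. (2021).

**Random tensors.** The rate $\sqrt{d/n}+d^{k/2}/n$ is sharp for empirical moment tensors (Al-Ghattas et al., 2025). To get below it we treat large and small projections separately, a device from covariance estimation (Adamczak et al., 2010).

## 2 Preliminaries

**Problem setup.** Fix integers $p>k\ge2$ and a constant $C_0$, and let $d\to\infty$ with $d\le n\le d^{C_0}$ and $m\le d^{C_0}$. The samples $(x_i,y_i)_{i\le n}$ are i.i.d., with $x_i$ uniform on $\mathbb S^{d-1}(\sqrt d)$. We assume that $\max_i|y_i|=\widetilde O(1)$ with high probability. The loss satisfies $\ell(y,z)\ge\ell(y,y)=0$. The empirical and population risks are denoted $L$ and $L_P$.

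**The $k$-th order NTK.** As in Bai and Lee (2020, Appendix D), we take $\sigma^{(k)}/k!=\mathrm{relu}$. The initial weights $w_1,\dots,w_m\sim N(0,I_d/d)$ are independent of each other and of the data. With rescaled displacements $U=m^{-1/2k}W\in\mathbb R^{d\times2m}$, the model is

$$
f_U(x)=\sum_{r\le m}\mathrm{relu}(w_r^\top x)\Big[(u_{+,r}^\top x)^k-(u_{-,r}^\top x)^k\Big]. \tag{2}
$$

We call the $r$-th summand a *pair*.

**Regularizers.** Let $t_1(U)\ge\dots\ge t_{2m}(U)$ be the sorted column norms of $U$. Write $U'\prec U$ if $U'$ has fewer nonzero columns than $U$ and $t_s(U')\le t_s(U)/2$ for all $s$.

A regularizer $R$ is *monotone* if $U'\prec U$ implies $R(U')<R(U)$. Examples include the number of nonzero columns, sorted $\ell_1$ penalties, and all positive powers of $\|U\|_{2,q}=(\sum_st_s(U)^q)^{1/q}$ for $0<q\le\infty$.

An *$R$-minimizer* is a global minimizer of $L+\lambda R$ for some $\lambda>0$, or a minimizer of $R$ subject to $L=0$.

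### 2.1 Notation

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the uniform distribution on the sphere, and a subscript $\gamma$ refers to $N(0,I_d)$. The operator $P_{\ge p}$ projects onto spherical harmonics of degree at least $p$. Thus $\|P_{\ge p}f\|$ is the distance from $f$ to the polynomials of degree less than $p$.

We set $\Lambda=\log d$, and $\widetilde O$ hides a constant power of $\Lambda$. Constants may depend on $k,p,C_0$ and the other fixed parameters. "With high probability" means with probability $1-o(1)$ over the data and the initialization.

## 3 Memorization via randomization

How many labels can $s$ neurons of norm $t$ fit? We first describe two mechanisms informally.

**Diffuse neurons.** A neuron can correlate weakly with all $n$ samples. Its output at each sample then has a useful mean of order $t^k\sqrt{d/n}$ and a fluctuation of order $t^k$. A sum of $s$ such neurons fits the labels when $s\ge n/d$ and $st^k\sqrt{d/n}\ge1$.

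**Local neurons.** A neuron aligned with a block of $b\le d$ samples has $|u^\top x_i|\approx t\sqrt{d/b}$ on that block. If $1\le dt^2\le d$, it can serve $dt^2$ samples. If $dt^2<1$, about $(dt^2)^{-k/2}$ neurons are needed for each sample.

These counts lead to the definitions

$$
\mathrm{Cap}_1(s,t)=sd\min\{1,\;st^{2k}\},\qquad
\mathrm{Cap}_2(s,t)=s\min\{d,\;dt^2,\;(dt^2)^{k/2}\}.
$$

Put $\mathrm{Cap}_a(U)=\max_s\mathrm{Cap}_a(s,t_s(U))$ for $a=1,2$, and $\mathrm{Cap}=\max\{\mathrm{Cap}_1,\mathrm{Cap}_2\}$. Both capacities are nondecreasing in $t$, and

$$
\mathrm{Cap}_a(s,\theta t)\le\theta^{2k}\,\mathrm{Cap}_a(s,t)\qquad\text{for }\theta\ge1. \tag{3}
$$

**Theorem 1 (Exact memorization).** *There is a constant $C$ such that the following holds with high probability. For every $s\le2m$ and $t>0$ with $\mathrm{Cap}(s,t)\ge n\Lambda^C$, some $U'$ with fewer than $s$ nonzero columns, each of norm at most $t/2$, satisfies $f_{U'}(x_i)=y_i$ for all $i$.*

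**Proof sketch.** We draw each displacement as a random function of its initial weight, so that its expected output is nearly proportional to the current residual. A batch of such neurons halves the residual. After $\Lambda^2$ batches, a fixed-point argument removes what is left. Exactness is what lets us cover arbitrarily small $\lambda$ later. The full proof is in Appendix B.

## 4 Generalization and expressivity

### 4.1 Generalization

The next result shows that there is no more efficient way to memorize than these two.

**Theorem 2 (Generalization).** *Let $\ell$ take values in $[0,1]$ and be 1-Lipschitz in its second argument. With high probability, every $U$ with $t_1(U)\le d^{C_0}$ satisfies*

$$
|L_P(U)-L(U)|\le\widetilde O\left(\sqrt{\frac{\mathrm{Cap}_1(U)+d}{n}}+\frac{\mathrm{Cap}_2(U)}{n}\right).
$$

The proof is in Appendix C.1. The bound has two notable features.

1. We have $\mathrm{Cap}_1\le d\|U\|_{2,k}^{2k}$, $\mathrm{Cap}_2\le d^{k/2}\|U\|_{2,k}^k$ and $\|U\|_{2,k}^k\le\sqrt2\|W\|_{2,2k}^k$. This recovers (1) for bounded losses and $B\ge1$. We also have $\mathrm{Cap}_2\le d\|U\|_F^2$, which contains no factor $d^{k/2}$.
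2. Its threshold is optimal for every list of neuron norms. Suppose $\mathrm{Cap}(U)\ge n\Lambda^C$ and the labels are independent random signs. Theorem 1 gives an interpolant $U'\prec U$, whose gap for the loss $\min\{1,|y-z|\}$ is at least $1/2$.

### 4.2 Expressivity

Expressing anything of degree $p$ requires large capacity.

**Lemma 3 (Capacity needed at degree $p$).** *Let $f_\star$ be deterministic with $\|f_\star\|=O(1)$. With high probability, every $U$ satisfies*

$$
\|f_U-f_\star\|\ge\|P_{\ge p}f_\star\|-\widetilde O\left(\sqrt{\mathrm{Cap}_1(U)/d^{p-k+1}}\right).
$$

The largest neurons are not assumed bounded. The proof, in Appendix C.2, therefore has to rule out cancellations between pairs.

## 5 Sample complexity

### 5.1 A barrier for all monotone regularizers

**Theorem 4 (Polynomial barrier at order $k$).** *Let $f_\star$ be deterministic with $\|f_\star\|=O(1)$. With high probability, for every monotone $R$ and every $R$-minimizer $\widehat U$,*

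$$
\|f_{\widehat U}-f_\star\|\ge\|P_{\ge p}f_\star\|-\widetilde O\left(\sqrt{n/d^{p-k+1}}\right).
$$

*Proof.* Suppose $\mathrm{Cap}_1(s,t_s(\widehat U))\ge n\Lambda^C$ for some $s$. Theorem 1 gives $U'\prec\widehat U$ with $L(U')=0$, which contradicts minimality. Hence $\mathrm{Cap}_1(\widehat U)<n\Lambda^C$, and Lemma 3 applies. ∎

The event does not depend on $R$, $\lambda$ or the loss. All three may be chosen with knowledge of the data and the target.

### 5.2 Exact exponents for $\ell_{2,q}$ regularizers

We now take the target of Bai and Lee, $f_\star(x)=(\beta^\top x)^p$ with $\|\beta\|_2=1$, and labels $y_i=f_\star(x_i)$. As in their expressivity theorem, $p-k$ is one or even. The loss is continuous and satisfies, for constants $c,C>0$,

$$
c\min\{1,(y-z)^2\}\le\ell(y,z)\le C\big(|y-z|+|y-z|^2\big). \tag{4}
$$

This covers the squared, absolute and Huber losses.

**Theorem 5 (Exact sample exponent).** *Fix $0<q\le\infty$, $a>0$ and $\mu>p-k$. Let $R=\|\cdot\|_{2,q}^a$ and $m=\lceil d^\mu\rceil$. Put $\bar q=\min\{q,k\}$ and*

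$$
\nu=\frac{\bar q}2+(p-k)\Big(1-\frac{\bar q}{2k}\Big),\qquad
\kappa=\max\left\{p-k+1,\ \min\Big\{\nu,\ \frac{2}{\bar q}\,\nu+\Big(1-\frac2{\bar q}\Big)\mu\Big\}\right\}.
$$

*For every fixed $\varepsilon>0$:*

*(a) If $n\ge d^{\kappa+\varepsilon}$, there is a deterministic $\lambda>0$ such that, with high probability, every minimizer of $L+\lambda R$ has $\|f_{\widehat U}-f_\star\|^2=o(1)$.*

*(b) If $n\le d^{\kappa-\varepsilon}$, then with high probability every $R$-minimizer has $\|f_{\widehat U}-f_\star\|^2\ge p!-o(1)$.*

The value $p!$ is the limiting squared error of the best polynomial of degree less than $p$. The proof is in Appendix D. We illustrate the theorem in three cases.

**The $\ell_{2,2k}$ regularizer.** For $q=2k$ and $\mu\ge p/2$, we get $\kappa=\max\{p-k+1,p/2\}$. Both terms in the bound of Bai and Lee are therefore necessary for their regularizer. Orders beyond $k=p/2+1$ bring no further gain.

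**Weight decay.** For $q\le2$, we get $\kappa=p-k+1$ at every admissible width. This strictly improves their bound when $k>p/2+1$, and by Theorem 4 no monotone regularizer does better. The reason is that local memorization uses many small neurons, and weight decay charges them more heavily.

**The cost of width.** For $q=2k$ and $p-k<\mu\le p/2$, we get $\kappa=\max\{p-k+1,\ p/k+(1-2/k)\mu\}$. The true sample complexity can thus grow polynomially with the width, although (1) depends on $m$ only logarithmically.

For $p=10$ and $k=9$, the results read as follows.

| Method | Sample exponent |
|---|---|
| Rotation-invariant kernel (Ghorbani et al., 2021) | at least $10$ |
| $\ell_{2,2k}$, width at least $d^5$ | $5$ |
| $\ell_{2,2k}$, width $d^2$ | $8/3$ |
| Weight decay, any $\mu>1$ | $2$ |
| Any monotone regularizer | at least $2$ |

## 6 Taylorized models

Keeping the lower-order terms does not remove the barrier. Let $\phi_j=\mathrm{relu}^{k+1-j}$. Let $c_1,\dots,c_k$ be deterministic weights, not all zero, which may depend on $d$ and $m$. Consider

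$$
f_U(x)=\sum_{r\le m}\big[G(w_r,u_{+,r},x)-G(w_r,u_{-,r},x)\big],\qquad
G(w,u,x)=\sum_{j=1}^kc_j\,\phi_j(w^\top x)(u^\top x)^j. \tag{5}
$$

Model (2) is a special case. So is the order-$k$ Taylor polynomial of the network with activation $\mathrm{relu}^{k+1}/(k+1)$, for which $c_j=m^{-1/2}\binom{k+1}{j}/(k+1)$.

Define the *amplitude* $A(t)=\max_j|c_j|t^j$, and set $\mathrm{Cap}_1(s,t)=sd\min\{1,sA(t)^2\}$.

**Theorem 6 (Barrier for Taylorized models).** *Lemma 3, Theorem 4, and Theorem 1 with $\mathrm{Cap}_1$ in place of $\mathrm{Cap}$ hold for model (5). The constants do not depend on $c_1,\dots,c_k$.*

Appendices B and C.2 are written in this generality, and the proof of Theorem 4 is unchanged.

## 7 Conclusion

When regularization acts through the neuron norms, each order of the Taylor expansion saves one factor of the dimension and no more. The saturation at $d^{p/2}$ comes from the $\ell_{2,2k}$ regularizer in wide models, and weight decay avoids it.

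Two questions remain open. The first is algorithmic. For $k\ge3$ the origin is a strict local minimum of the squared loss with weight decay, so gradient descent from a small initialization will not reach the solutions of Theorem 5(a). The second concerns penalties that see the directions of the neurons, which fall outside Theorem 4.

## Appendix A. Technical tools

### A.1 Gaussian facts

We write *w.o.p.* for "with probability $1-d^{-\omega(1)}$". Polynomially many such events hold together w.o.p. Let $\bar w=w/\|w\|_2$ and $\rho_{il}=x_i^\top x_l/d$. Standard tail bounds show that, w.o.p., for all $r\ne r'$ and $i\ne l$,

$$
\tfrac12\le\|w_r\|_2\le2,\qquad|\bar w_r^\top\bar w_{r'}|\le d^{-1/4},\qquad|w_r^\top x_i|\le\Lambda,\qquad|\rho_{il}|\le\Lambda/\sqrt d. \tag{6}
$$

Let $h_a$ be the orthonormal Hermite polynomials, and let $\widehat F(a)$ be the Hermite coefficients of $F$. Standard Gaussians $Z,Z'$ with correlation $\rho$ satisfy

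$$
\mathbb E[F(Z)h_a(Z')]=\widehat F(a)\rho^a. \tag{7}
$$

By hypercontractivity (Janson, 1997, Chapter 5), a Gaussian polynomial $Q$ of degree $b$ satisfies $\|Q\|_{L^a}\le a^{b/2}\|Q\|_{L^2}$ for $a\ge2$. Minkowski's inequality extends this to vector-valued $Q$.

Say that a random variable $X$ has *size* $B$ if $\|X\|_{L^a}=\widetilde O(B)$ for $a=C\Lambda^2$ and every constant $C$. We use four rules.

- If $X$ has size $B$, then $|X|\le\widetilde O(B)$ w.o.p., by Markov's inequality.
- A Gaussian polynomial of bounded degree has its $L^2$ norm as a size.
- Sizes multiply in products of boundedly many factors, by Hölder's inequality.
- If independent $X_r$ have sizes $B_r$, uniformly in $r$, then $\sum_r(X_r-\mathbb EX_r)$ has size $(\sum_rB_r^2)^{1/2}$. This follows from symmetrization and the Khintchine and Minkowski inequalities.

Finally, a vector $x\sim\gamma$ factors as $\zeta\bar x$, with $\bar x$ uniform on the sphere and $\zeta=\|x\|_2/\sqrt d$ independent of $\bar x$. For fixed $a\ge0$ we have $\|\zeta^a-1\|_{L^4}=O(d^{-1/2})$. Positively homogeneous functions $F,F'$ of bounded degrees therefore satisfy

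$$
\langle F,F'\rangle_\gamma=(1+o(1))\langle F,F'\rangle. \tag{8}
$$

### A.2 Different pairs do not cancel

**Lemma 7.** *Assume the first two bounds in (6). Let $g=P+\sum_{r\le m}\mathbf 1\{w_r^\top x>0\}Q_r$, where $P$ and the $Q_r$ are polynomials of degree at most $p$. Then*

$$
\sum_r\|Q_r\|_\gamma^2\le C\|g\|_\gamma^2\qquad\text{and}\qquad\|g\|_{L^4(\gamma)}\le C\|g\|_\gamma.
$$

*Proof.* Fix an integer $M>8C_0$. Put $J=2M+4p$, $z_r=\bar w_r^\top x$ and $S^2=\sum_r\|Q_r\|_\gamma^2$. Call a univariate function *high-pass* if it is orthogonal under $N(0,1)$ to all polynomials of degree at most $J$.

**A decoupling estimate.** Let $\psi_1,\dots,\psi_a$, with $a\le4$, be fixed functions of polynomial growth. Suppose that $\psi_1$ is high-pass and $r_1\notin\{r_2,\dots,r_a\}$. We claim that

$$
\Big|\mathbb E_\gamma\prod_{l\le a}\psi_l(z_{r_l})Q_{r_l}\Big|\le Cd^{-M/4}\prod_{l\le a}\|Q_{r_l}\|_\gamma. \tag{9}
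$$

Let $z$ be the vector of the distinct $z_{r_l}$. It is Gaussian with covariance $I+E$, where $\|E\|_{\rm op}\le3d^{-1/4}$. The conditional expectation $\mathbb E[\prod_lQ_{r_l}\mid z]$ is a polynomial of degree at most $4p$ in at most four variables. By Hölder's inequality and hypercontractivity, its $L^2$ norm is $O(\prod_l\|Q_{r_l}\|_\gamma)$. Its coefficients obey the same bound.

Expand the density of $N(0,I+\theta E)$ relative to $N(0,I)$ in powers of $\theta$ up to order $M-1$, and set $\theta=1$. The result is a polynomial in $z$ of degree less than $2M$, plus a remainder bounded by $C\|E\|_{\rm op}^M(1+\|z\|_2)^{2M}e^{\|z\|_2^2/4}$. The polynomial contributes zero, as one sees by integrating over $z_{r_1}$ first. Integrating the remainder gives (9).

**First inequality.** The functions $z^a$ for $a\le J$ and $\mathbf 1\{z>0\}z^a$ for $a\le2p$ are linearly independent. Their span therefore contains a high-pass function $\chi$ with

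$$
\mathbb E[\chi(z)\mathbf 1\{z>0\}z^a]=\mathbb Ez^a\qquad(0\le a\le2p).
$$

Conditioning on $z_r$ gives $\mathbb E[\chi(z_r)\mathbf 1\{z_r>0\}Q_r^2]=\|Q_r\|_\gamma^2$ and $\mathbb E[\chi(z_r)Q_rP]=0$.

Let $H=\sum_r\chi(z_r)Q_r$. By (9), the cross terms in $\langle g,H\rangle_\gamma$ and in $\|H\|_\gamma^2$ total $O(md^{-M/4}S^2)=o(S^2)$. Thus $\langle g,H\rangle_\gamma\ge S^2/2$ and $\|H\|_\gamma\le CS$. Cauchy–Schwarz gives $S\le C\|g\|_\gamma$.

**Second inequality.** Write $\mathbf 1\{z>0\}$ as a polynomial of degree at most $J$ plus a high-pass function $\psi$. Then $g=P'+H'$, where $P'$ is a polynomial of bounded degree and $H'=\sum_r\psi(z_r)Q_r$.

Expand $\mathbb E(H')^4$. The terms in which every index repeats total $O(S^4)$. By (9), the others total $O(m^2d^{-M/4}S^4)$. Hence $\|H'\|_{L^4(\gamma)}\le CS\le C\|g\|_\gamma$. Also $\|P'\|_{L^4(\gamma)}\le C\|P'\|_\gamma\le C(\|g\|_\gamma+\|H'\|_\gamma)$, which completes the proof. ∎

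### A.3 One pair sees little of degree $p$

Let $\mathcal F_w$ be the space of functions $\mathrm{relu}(w^\top x)Q(x)$ with $Q$ a homogeneous polynomial of degree $k$. Its dimension is at most $d^k$. The $r$-th pair of (5) lies in $\mathcal F_{w_r}$.

**Lemma 8.** *Let $F=P_{\ge p}F$ be deterministic with $\|F\|\le1$. With high probability, all $r\le m$ and $g\in\mathcal F_{w_r}$ satisfy $|\langle g,F\rangle|\le\widetilde O(d^{-(p-k)/2})\|g\|$.*

*Proof.* Fix an integer $J\ge C_0+p+1$, and split $F=\sum_{p\le a<J}F_a+F_{\ge J}$ by harmonic degree.

Let $\Pi_w$ be the projection onto $\mathcal F_w$. The operator $\mathbb E_w\Pi_w$ commutes with rotations and has trace at most $d^k$. By Schur's lemma it acts as a nonnegative scalar on each space of spherical harmonics. In degrees at least $J$ these spaces have dimension $\Omega(d^J)$, so the scalar is $O(d^{k-J})$. Hence $\mathbb E\sum_r\|\Pi_{w_r}F_{\ge J}\|^2=O(d^{k-p-1})$, and Markov's inequality handles $F_{\ge J}$.

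For $a<J$, write $F_a(x)=\langle T,x^{\otimes a}\rangle$ with $T$ symmetric and traceless. Such a polynomial lies in the $a$-th Hermite chaos, and $\|F_a\|_\gamma^2=a!\|T\|_F^2$. By (8), $\|T\|_F=O(1)$.

Choose an orthonormal basis whose first vector is $\bar w_r$. Up to bounded factors, the Hermite coefficients of $F_a$ are the entries of $T$. The function $g$ has degree at most $k$ in the last $d-1$ coordinates. So only entries with at least $a-k$ indices equal to one contribute to $\langle g,F_a\rangle_\gamma$. With (8), this gives

$$
|\langle g,F_a\rangle|\le C\|g\|\,\big\|T[\bar w_r^{\otimes(a-k)}]\big\|_F.
$$

Every slice of $T$ is traceless, so $\mathbb E\|T[w_r^{\otimes(a-k)}]\|_F^2=(a-k)!\,d^{-(a-k)}\|T\|_F^2$. Hypercontractivity, the bound $\|w_r\|_2\ge1/2$ and a union bound finish the proof. ∎

### A.4 Few samples have a large projection

**Lemma 9.** *W.o.p., for every unit vector $v$, the set $I_v=\{i:|v^\top x_i|>\Lambda\}$ satisfies $\sum_{i\in I_v}(v^\top x_i)^2\le Cd$.*

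*Proof.* For a fixed set $I$, the matrix $X_I$ with rows $(x_i)_{i\in I}$ has independent isotropic sub-Gaussian rows. Thus $\|X_I\|_{\rm op}\le\sqrt{|I|}+C(\sqrt d+\tau)$ with probability at least $1-2e^{-\tau^2}$ (Vershynin, 2018, Theorem 4.6.1).

Take $\tau^2=d+2|I|\log n$ and a union bound over $I$. The sum $\Sigma$ in the statement then satisfies

$$
\Sigma\le Cd+C|I_v|\log n\le Cd+C\Sigma\,\frac{\log n}{\Lambda^2}.
$$

The last term is at most $\Sigma/2$ for large $d$. ∎

## Appendix B. Proofs for Section 3

We prove Theorem 1. Diffuse neurons are treated in model (5), and local neurons in model (2), where $A(t)=t^k$. The function $A$ is an increasing bijection of $[0,\infty)$, with $A(\theta t)\le\theta^kA(t)$ for $\theta\ge1$.

Condition on data satisfying $|\rho_{il}|\le\Lambda/\sqrt d$ for $i\neq l$ and $\|y\|_\infty\le Y$, where $1\le Y=\widetilde O(1)$.

### B.1 One random pair

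Given an amplitude $\alpha>0$, choose $\theta$ with $A(\theta)=\alpha$. Then

$$
G(w,\theta u,x)=\alpha\,G_\alpha(w,u,x),\qquad G_\alpha(w,u,x)=\sum_{j'\le k}b_{j'}\phi_{j'}(w^\top x)(u^\top x)^{j'},
$$

where $\max_{j'}|b_{j'}|=1$. Fix $j$ with $|b_j|=1$. Since $\phi_j$ is not a polynomial, there is a constant $J\ge4C_0+4$ with $\widehat\phi_j(J)\ne0$. For large $d$,

$$
\sum_{l\ne i}|\rho_{il}|^J\le1/d\qquad\text{for all }i. \tag{10}
$$

For any sufficiently small constant $c$ of either sign, there is a random triple $(\tau_0,\tau_1,\tau_2)\in\{\pm1\}\times[0,1]^2$ with

$$
\mathbb E[\tau_0\tau_1^a\tau_2^{a'}]=c\,\mathbf 1\{(a,a')=(j-1,1)\}\qquad(0\le a,a'\le k). \tag{11}
$$

Indeed, inverting a Vandermonde matrix gives a signed measure on $\{0,1/k,\dots,1\}^2$ with these moments. Its total variation is at most one for small $c$. Let $\tau_0$ record its sign, and give the remaining probability an independent uniform sign.

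We choose $c$ so that $c\,b_j\,j\sqrt{(j-1)!}\,\widehat\phi_j(J)=c_\star$, for one constant $c_\star>0$ that does not depend on $j$ or $\alpha$. The triple is drawn independently of everything else.

Let $e\in[-1,1]^n$ and $w\sim N(0,I_d/d)$. We define vectors $v$ and $\delta$ in one of two ways.

- **Diffuse.** Take an independent $v\sim N(0,I_d/d)$, and set
$$
\delta=\frac1{\sqrt{nd}}\sum_{l\le n}e_l\,h_J(w^\top x_l)\,h_{j-1}(v^\top x_l)\,x_l.
$$
- **Local** (here $j=k$). Given a block $B\subseteq[n]$ with $|B|\le b\le d$ and independent $\xi_l\sim N(0,1)$, set
$$
v=\frac1{\sqrt{bd}}\sum_{l\in B}\xi_lx_l,\qquad\delta=\frac1{\sqrt{bd}}\sum_{l\in B}e_l\,h_J(w^\top x_l)\,h_{k-1}(\xi_l)\,x_l.
$$

Put $\theta(\tau_1v+\tau_2\delta)$ in the column of sign $\tau_0$, and zero in the other column. The pair then outputs $\alpha X_i$ at $x_i$, where

$$
X_i=\tau_0\,G_\alpha(w,\tau_1v+\tau_2\delta,x_i).
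$$

We also need the linearized output $X_i'=\tau_0\tau_2\,\delta^\top\nabla_uG_\alpha(w,\tau_1v,x_i)$.

**Lemma 10.** *In both designs, $\|v\|_2$ and $\|\delta\|_2$ have size 1. The following hold uniformly in $e$ and $\alpha$.*

*(a) In the diffuse design, $X_i$ and $X_i'$ have size 1 and mean $c_\star\sqrt{d/n}\sum_le_l\rho_{il}^{J+j}$.*

*(b) In the local design, $X_i$ has mean $c_\star(d/b)^{k/2}\sum_{l\in B}e_l\rho_{il}^{J+k}$. It has size $(d/b)^{k/2}$ for $i\in B$, and size 1 for $i\notin B$.*

*Proof.* By (11), averaging either $X_i$ or $X_i'$ over the triple gives

$$
c\,b_j\,j\,\phi_j(w^\top x_i)(v^\top x_i)^{j-1}(\delta^\top x_i).
$$

By (7), $\mathbb E[\phi_j(w^\top x_i)h_J(w^\top x_l)]=\widehat\phi_j(J)\rho_{il}^J$. Also by (7), in the two designs respectively,

$$
\mathbb E[(v^\top x_i)^{j-1}h_{j-1}(v^\top x_l)]=\sqrt{(j-1)!}\,\rho_{il}^{j-1},\qquad
\mathbb E[(v^\top x_i)^{k-1}h_{k-1}(\xi_l)]=\sqrt{(k-1)!}\,\big(\sqrt{d/b}\,\rho_{il}\big)^{k-1}.
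$$

Multiplying these factors and summing over $l$ gives the means.

The vectors $v$ and $\delta$ are Gaussian polynomials of bounded degree, so their second moments determine the sizes. In the diffuse design, $\mathbb E\|v\|_2^2=\mathbb E(v^\top x_i)^2=1$. By (10), the matrix $(\rho_{ll'}^a)$ has operator norm at most 2 for every $a\ge J$. Hence

$$
\mathbb E\|\delta\|_2^2\le2,\qquad\mathbb E(\delta^\top x_i)^2\le\frac{2d}n\sum_l\rho_{il}^2\le4\Lambda^2.
$$

In the local design the summands are orthogonal, because $k\ge2$. So $\mathbb E\|v\|_2^2$ and $\mathbb E\|\delta\|_2^2$ are at most one. Both $\mathbb E(v^\top x_i)^2$ and $\mathbb E(\delta^\top x_i)^2$ are at most

$$
\frac db\sum_{l\in B}\rho_{il}^2\le\frac db\,\mathbf 1\{i\in B\}+\Lambda^2.
$$

The product rule for sizes completes the proof. ∎

### B.2 Halving the residual

We run $H=\lceil\Lambda^2\rceil$ rounds, each on unused pairs. Suppose round $h\ge0$ starts with a residual of sup norm at most $Y_h=2^{-h}Y$. Let $e$ be this residual divided by $Y_h$. It is independent of the new pairs.

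**Diffuse round.** Use $M$ independent pairs with $\alpha=Y_h\sqrt{n/d}/(c_\star M)$. By Lemma 10 and (10), w.o.p. their total output at every $x_i$ differs from $Y_he_i$ by at most

$$
Y_h\Big[1/d+\widetilde O\big(\sqrt{n/(dM)}\big)\Big].
$$

**Local round.** Split $[n]$ into $\lceil n/b\rceil\le2n/b$ blocks of at most $b$ indices. Use $M$ independent pairs for each block, with $\alpha=Y_h(b/d)^{k/2}/(c_\star M)$. The centered sum of the $X_i$ has size $(M(d/b)^k+Mn/b)^{1/2}$. So w.o.p. the error at every $x_i$ is at most

$$
Y_h\Big[1/d+\widetilde O\Big(\sqrt{\big(1+(n/b)(b/d)^k\big)/M}\Big)\Big].
$$

The residual bound halves once $M$ exceeds $n/d$, respectively $1+(n/b)(b/d)^k$, by a suitable power of $\Lambda$. Every column $u$ used in a round has $A(\|u\|_2)=\widetilde O(\alpha)$ w.o.p. After $H$ rounds the residual is $d^{-\omega(1)}$.

### B.3 Removing the last residual

Fix $\alpha_0=d^{-C_0-k}$, and let $A(\theta)=\alpha_0$. Take $HM_0$ further pairs, where $M_0=\widetilde O(n/d)$ is large enough for a diffuse round. Draw their variables $v_r$ and $(\tau_{0,r},\tau_{1,r},\tau_{2,r})$ from the diffuse design, and set

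$$
u_{-,r}=\theta\tau_{1,r}v_r,\qquad u_{+,r}=\theta(\tau_{1,r}v_r+z_r).
$$

As a function of $z=(z_r)$, their output on the sample is a polynomial map vanishing at zero. Write it as $\alpha_0(\mathcal Dz+\Psi(z))$, where $\mathcal D$ is the linear part. W.o.p., $\|\Psi(z)\|_2\le\Gamma\|z\|_2^2$ on the unit ball, for some $1\le\Gamma=d^{O(1)}$.

The choice $z_r=\eta\,\tau_{0,r}\tau_{2,r}\delta_r$ contributes $\eta X_i'$ to $(\mathcal Dz)_i$. We can therefore run the $H$ diffuse rounds on these pairs with $X_i'$ in place of $X_i$, using $\eta=2^{-h}\sqrt{n/d}/(c_\star M_0)$ in round $h$. Do this once for each standard basis vector of $\mathbb R^n$ as the target. The map $\mathcal D$ is the same in all $n$ runs, since it depends only on the $w_r$, $v_r$ and $\tau_{1,r}$.

A union bound gives a matrix $Z$ of norm $d^{O(1)}$ with $\|\mathcal DZ-I\|_{\rm op}\le n2^{-H}\le1/2$. After enlarging $\Gamma$, the map $\mathcal D$ thus has a right inverse $\mathcal D^+$ of norm at most $\Gamma$.

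Let $e$ be the remaining residual divided by $\alpha_0$. For large $d$ we have $\|e\|_2\le1/(4\Gamma^3)$. The continuous map $\xi\mapsto e-\Psi(\mathcal D^+\xi)$ then sends the ball of radius $2\|e\|_2$ into itself. By Brouwer's theorem it has a fixed point $\xi$. The vector $z=\mathcal D^+\xi$ satisfies $\|z\|_2\le1$ and $\mathcal Dz+\Psi(z)=e$, so the fit is exact. The new columns have amplitude $\widetilde O(\alpha_0)$.

### B.4 Proof of Theorem 1

For $M\le m$, the amplitude $\alpha_0$ is at most both $\sqrt{n/d}/M$ and $(b/d)^{k/2}/M$. Take a union bound over the integers $M\le m$ and $b\le d$. We obtain $K=\Lambda^{O(1)}$, $K\ge1$, such that w.o.p. both of the following hold.

**(D)** If $M\ge Kn/d$ and $KM\le m$, there is an interpolant on at most $KM$ pairs whose columns satisfy $A(\|u\|_2)\le K\sqrt{n/d}/M$.

**(L)** In model (2), if $M\ge K(1+(n/b)(b/d)^k)$ and $KMn/b\le m$, there is an interpolant on at most $KMn/b$ pairs whose columns satisfy $\|u\|_2^k\le K(b/d)^{k/2}/M$.

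Set $T=(2^{k+3}K^2)^2$, and suppose that $\mathrm{Cap}(s,t)\ge nT$.

**Case 1: $\mathrm{Cap}_1(s,t)\ge nT$.** Then $s\ge Tn/d$ and $sA(t)\ge\sqrt{Tn/d}$. Apply (D) with $M=\lfloor s/(4K)\rfloor\ge s/(8K)\ge Kn/d$. It uses at most $s/4$ pairs, and

$$
A(\|u\|_2)\le8K^2\sqrt{n/d}/s\le2^{-k}A(t)\le A(t/2).
$$

**Case 2: $\mathrm{Cap}_1(s,t)<nT\le\mathrm{Cap}_2(s,t)$.** Here $sd\ge nT$, so the first inequality forces $st^{2k}<1$. In particular $b=\lceil dt^2\rceil\le d$. Since $sb\ge sdt^2\ge nT$, we have

$$
M:=\lfloor sb/(4Kn)\rfloor\ge sb/(8Kn)\ge2K.
$$

Put $\pi=\frac n{sb}(b/d)^{k/2}$. We claim that $\pi\le2^{k/2}t^k/T$. If $dt^2\ge1$, this follows from $b\le2dt^2$. Otherwise $b=1$, and it follows from $s(dt^2)^{k/2}\ge nT$. Therefore

$$
K(n/b)(b/d)^k/M\le8K^2s\pi^2\le2^{k+3}K^2/T^2\le1/2.
$$

So (L) applies. It uses at most $s/4$ pairs, and $\|u\|_2^k\le8K^2\pi\le(t/2)^k$.

In both cases there are at most $s/2$ nonzero columns, each of norm at most $t/2$. ∎

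## Appendix C. Proofs for Section 4

Both proofs use one observation. If $\mathrm{Cap}_1(U)\le N$ and $s>N/d$, then $A(t_s)\le\sqrt{N/d}/s$. Hence

$$
\sum_{s>N/d}A(t_s)\le B_N:=\sqrt{N/d}\,(1+\log 2m). \tag{12}
$$

We call the columns of rank $s\le N/d$ the *head*, and the others the *tail*.

### C.1 Proof of Theorem 2

The bound is trivial if $\mathrm{Cap}_1(U)+d>n$. By a union bound, it suffices to fix $N\in\{d,2d,4d,\dots\}$ with $N\le2n$ and treat all $U$ with $\mathrm{Cap}_1(U)\le N$. Condition on an initialization with $\|w_r\|_2\le2$ for all $r$.

**Clipping the tail.** In each tail neuron $u=t\bar u$, clip $\bar u^\top x$ to $[-\Lambda,\Lambda]$. Call the resulting function $\bar f_U$. A fresh point is clipped by some neuron with probability at most $4me^{-\Lambda^2/2}$. The population risk therefore changes by $d^{-\omega(1)}$.

By (6), the empirical risk changes by at most

$$
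\frac\Lambda n\sum_{u\text{ in the tail}}\ \sum_{i\in I_{\bar u}}\min\{1,|u^\top x_i|^k\}.
$$

Lemma 9 bounds the inner sum in three ways:

- by $|I_{\bar u}|\le Cd$;
- by $\sum_{i\in I_{\bar u}}(u^\top x_i)^2\le Cdt^2$;
- by $\big(\sum_{i\in I_{\bar u}}(u^\top x_i)^2\big)^{k/2}\le(Cdt^2)^{k/2}$.

For the column of rank $s$, the inner sum is thus $O(\mathrm{Cap}_2(U)/s)$. The empirical risk changes by $\widetilde O(\mathrm{Cap}_2(U)/n)$.

**Uniform convergence for $\bar f_U$.** The head consists of at most $N/d$ columns of norm at most $d^{C_0}$. Choose their positions, and choose their values from a $d^{-C}$-net with $C$ large. This gives a family of $\exp(\widetilde O(N))$ functions that approximates every head within $1/n$ on the sphere.

By (12), the clipped tail lies in $B_N\,\mathrm{conv}(\mathcal G)$, where

$$
\mathcal G=\{\pm\mathrm{relu}(w_r^\top x)\,\mathrm{clip}(\bar u^\top x)^k:\ r\le m,\ \|\bar u\|_2=1\}.
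$$

The class $\mathcal G$ has a sup-norm $1/n$-net of cardinality $\exp(\widetilde O(d))$. On the sample its members are bounded by $\Lambda^k\max_{r,i}|w_r^\top x_i|$, which has expectation $\widetilde O(1)$. Massart's finite class lemma bounds its expected Rademacher complexity by $\widetilde O(\sqrt{d/n})$.

Fix a head from the finite family. By symmetrization and contraction, the expected supremum over tails of the risk deviation is $\widetilde O(B_N\sqrt{d/n})=\widetilde O(\sqrt{N/n})$. The loss is bounded, so by McDiarmid's inequality the supremum exceeds its mean by $\tau$ with probability at most $e^{-2n\tau^2}$. A union bound over the heads, with $\tau=\widetilde O(\sqrt{N/n})$, completes the proof. ∎

### C.2 Proof of Lemma 3

We may assume that $P_{\ge p}f_\star\ne0$ and $\|f_U\|\le2\|f_\star\|$, since otherwise the claim is immediate. Let $N=\mathrm{Cap}_1(U)$, and write $f_U=\sum_rg_r$ as a sum of pairs.

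Each $g_r$ equals $\mathbf 1\{w_r^\top x>0\}$ times a homogeneous polynomial of degree $k+1\le p$. Lemma 7 and (8) give

$$
\sum_r\|g_r\|^2\le C\|f_U\|^2=O(1).
$$

At most $N/d$ pairs contain a head column. By Cauchy–Schwarz, their norms sum to $O(\sqrt{N/d})$. Every pair satisfies $\|g_r\|\le C(A(\|u_{+,r}\|_2)+A(\|u_{-,r}\|_2))$, so by (12) the norms of the other pairs sum to $\widetilde O(\sqrt{N/d})$.

Apply Lemma 8 to $F=P_{\ge p}f_\star/\|P_{\ge p}f_\star\|$. We obtain

$$
\|f_U-f_\star\|\ge\langle f_\star-f_U,F\rangle\ge\|P_{\ge p}f_\star\|-\widetilde O\big(d^{-(p-k)/2}\sqrt{N/d}\big).\qquad∎
$$

## Appendix D. Proofs for Section 5

### D.1 The critical profile

Put $D=d^{p-k}$ and $t_s^\star=D^{-1/2k}(D/s)^{1/\bar q}$. Direct substitution gives

$$
\mathrm{Cap}_1(s,t_s^\star)=dD\min\{s/D,\ (s/D)^{2-2k/\bar q}\},\qquad d\,(t_s^\star)^2=(d^\nu/s)^{2/\bar q}. \tag{13}
$$

Call $s\le m$ *admissible* if $q<k$, or if $q\ge k$ and $s=m$.

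**Lemma 11.**

*(a) If $\|U\|_{2,q}\le\theta s^{1/q}t_s^\star$ for some admissible $s$, then $t_{s'}(U)\le2\theta t_{s'}^\star$ for all $s'$.*

*(b) $\mathrm{Cap}(s,t_s^\star)=O(d^\kappa)$ for all $s\le2m$.*

*(c) If $\kappa>p-k+1$, then $\bar q>2$, and $\mathrm{Cap}_2(s_1,t_{s_1}^\star)=\Omega(d^\kappa)$ for some admissible $s_1$.*

*Proof.* (a) The quantity $s^{1/\bar q}t_s^\star$ does not depend on $s$, and $t_{s'}(U)\le(s')^{-1/\bar q}\|U\|_{2,\bar q}$. This settles the case $q<k$. For $q\ge k$, use also $\|U\|_{2,k}\le(2m)^{1/k-1/q}\|U\|_{2,q}$.

(b) By (13), $\mathrm{Cap}_1\le dD$. For $s\le D$ we have $\mathrm{Cap}_2\le dD$. Now let $s\ge D$ and $z=d(t_s^\star)^2$.

If $\bar q\le2$, then $sz$ is nonincreasing in $s$, so $\mathrm{Cap}_2\le sz\le dD^{1-1/k}$. If $2<\bar q\le k$, then $\min\{z,z^{k/2}\}\le z^{\bar q/2}$. In that case

$$
\mathrm{Cap}_2\le\min\{sz^{\bar q/2},sz\}\le\min\{d^\nu,\ (2m)^{1-2/\bar q}d^{2\nu/\bar q}\}=O(d^\kappa).
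$$

(c) Here $\nu\ge\kappa>p-k+1$, which forces $\bar q>2$. Take $s_1=\min\{m,\lceil d^\nu\rceil\}$ if $q<k$, and $s_1=m$ otherwise. Then $s_1\ge d^{\min\{\mu,\nu\}}\ge D$, so $z=d(t_{s_1}^\star)^2\le d$.

If $s_1\le\lceil d^\nu\rceil$, then $z\ge1/2$, and

$$
\mathrm{Cap}_2=\Omega(s_1z)=\Omega\big(s_1^{1-2/\bar q}d^{2\nu/\bar q}\big)=\Omega(d^\kappa).
$$

Otherwise $\bar q=k$ and $z\le1$, so $\mathrm{Cap}_2=s_1z^{k/2}=d^\nu\ge d^\kappa$. ∎

### D.2 Proof of Theorem 5(a)

Fix $0<\eta<\min\{\mu-p+k,\ \varepsilon\bar q/(4k)\}$. Let $s_0=\lceil Dd^\eta\rceil$ if $q<k$, and $s_0=m$ otherwise.

**Expressing the target.** We use the construction of Bai and Lee on only $s_0$ pairs. The Hermite coefficient of relu of degree $p-k$ is nonzero, because $p-k$ is one or even. Put

$$
\psi(w)=\sqrt D\;h_{p-k}(\sqrt d\,w^\top\beta)\big/\,\widehat{\mathrm{relu}}(p-k).
$$

By (7), $\mathbb E[\psi(w)\,\mathrm{relu}(w^\top x)]=(\beta^\top x)^{p-k}$. Define $U_\star$ by $u_{\pm,r}=([\psi(w_r)]_\pm/s_0)^{1/k}\beta$ for $r\le s_0$, with all other columns zero. Then

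$$
f_{U_\star}(x)=(\beta^\top x)^k\cdot\frac1{s_0}\sum_{r\le s_0}\psi(w_r)\,\mathrm{relu}(w_r^\top x).
$$

The summands have size $\sqrt D$, and $|\beta^\top x_i|\le\Lambda$ w.o.p. All training errors are therefore $\widetilde O(\sqrt{D/s_0})$, and (4) gives $L(U_\star)\le d^{-\eta/3}$.

The matrix $U_\star$ has at most $s_0$ nonzero columns, each of norm $\widetilde O((\sqrt D/s_0)^{1/k})$. Moreover $(\sqrt D/s_0)^{1/k}=t_{s_0}^\star(s_0/D)^{1/\bar q-1/k}$. Hence, w.o.p., $\|U_\star\|_{2,q}\le B$ for a deterministic

$$
B=\widetilde O(d^{\eta/\bar q})\,s_0^{1/q}t_{s_0}^\star.
$$

**Bounding the minimizer.** Set $\lambda=d^{-\eta/3}B^{-a}$. Comparison with $U_\star$ gives $L(\widehat U)\le2d^{-\eta/3}$ and $\|\widehat U\|_{2,q}\le2^{1/a}B$. By Lemma 11(a,b) and (3),

$$
\mathrm{Cap}(\widehat U)=\widetilde O(d^{\kappa+\varepsilon/2}),\qquad t_1(\widehat U)=d^{O(1)}.
$$

Let $\Delta=f_{\widehat U}-f_\star$. Apply Theorem 2 to the loss $\frac12\min\{1,(y-z)^2\}$, enlarging $C_0$ if necessary. Together with (4), it gives

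$$
\mathbb E_x\min\{1,\Delta(x)^2\}=o(1). \tag{14}
$$

**Removing the truncation.** In the notation of Appendix A.1,

$$
\Delta(\zeta\bar x)=\zeta^{k+1}\Delta(\bar x)+(\zeta^{k+1}-\zeta^p)f_\star(\bar x).
$$

So the Gaussian and spherical norms of $\Delta$, in both $L^2$ and $L^4$, agree up to a factor $1+o(1)$ and an additive $O(d^{-1/2})$. Lemma 7 then yields $\|\Delta\|_{L^4}\le C\|\Delta\|+Cd^{-1/2}$.

If $\|\Delta\|<d^{-1/2}$, we are done. Otherwise the Paley–Zygmund inequality shows that $\Delta^2\ge\|\Delta\|^2/2$ with probability bounded away from zero. Then (14) forces $\|\Delta\|=o(1)$. ∎

### D.3 Proof of Theorem 5(b)

By symmetry, the best approximation to $f_\star$ of degree less than $p$ is a polynomial in $\beta^\top x$. The moments of $\beta^\top x$ converge to Gaussian moments. Hence $\|P_{\ge p}f_\star\|^2$ tends to $p!$, the squared norm of the monic Hermite polynomial of degree $p$.

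If $\kappa=p-k+1$, the claim follows from Theorem 4.

Otherwise take $s_1$ from Lemma 11(c), and put $\eta=\varepsilon/(4k)$ and $t=d^{-\eta}t_{s_1}^\star$. By (3), $\mathrm{Cap}_2(s_1,t)=\Omega(d^{\kappa-\varepsilon/2})$, which exceeds $n\Lambda^C$. Theorem 1 gives an interpolant $U'$ with $\|U'\|_{2,q}\le s_1^{1/q}t$.

Every $R$-minimizer satisfies $\|\widehat U\|_{2,q}\le\|U'\|_{2,q}$. Lemma 11(a) then gives $t_s(\widehat U)\le2d^{-\eta}t_s^\star$ for all $s$.

For $s\le Dd^{-\eta}$, we have $\mathrm{Cap}_1(s,t_s(\widehat U))\le sd\le d^{1-\eta}D$. For larger $s$, the inequalities $0\le2k/\bar q-2\le k$ give

$$
\mathrm{Cap}_1(s,t_s(\widehat U))\le4^kd^{-2k\eta}\,dD\,(s/D)^{2-2k/\bar q}\le4^kd^{1-k\eta}D.
$$

Hence $\mathrm{Cap}_1(\widehat U)=O(d^{p-k+1-\eta})$, and Lemma 3 gives $\|f_{\widehat U}-f_\star\|\ge\sqrt{p!}-o(1)$. ∎
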